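\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\Rc}{R_{\mathrm{cen}}}
\newcommand{\Rl}{R_{\mathrm{loc}}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Local Differential Privacy Nearly Matches a Trusted Curator for Facility Location and All Nonnegative Linear Costs on Occupied Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Differential Privacy Nearly Matches a Trusted Curator}
\institute{}
\maketitle

\begin{abstract}
Pfisterer, Hillebrand and Suppakitpaisarn studied a variant of facility location under local differential privacy (LDP) in which the occupied locations are public and their numbers of clients are private. They left open which other optimization problems can be approximated in this model. We treat every minimization problem whose solutions have nonnegative affine costs in the client counts. Suppose that $\eps\le1$ and that each location has at least $B\ge1$ clients. We give one non-interactive $\eps$-LDP algorithm which, for any fixed $\eta>0$, makes polynomially many calls to a non-private $\beta$-approximation algorithm. On every problem and every choice of its public data, its expected approximation ratio is at most $(1+\eta)\beta^2(1+12/(\eps B))$ times the best ratio of any $(\eps/2)$-private algorithm with a trusted curator and unlimited time. The loss is independent of the number of locations. For small $\eps$, its dependence on $\eps B$ has optimal order when $\eps B\ge1$, and also when $B=1$ among oracle-efficient local algorithms. Up to a factor $O(1+1/(\eps B))$, the best private ratio equals the factor by which independent noise can lower the optimal value. For the original metric facility location problem with explicit output and $B=1$, the optimal worst-case ratio is $\Theta(1/\sqrt\eps)$, with no density assumption or additive error.

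\keywords{Local differential privacy \and Facility location \and Approximation algorithms \and Universal optimality}
\end{abstract}

\section{Introduction}

Many planning problems ask for infrastructure that serves a population at low cost. The geography is known, while the number of people at each place is sensitive. The standard example is the following.

\begin{definition}[Facility location problem]\label{def:fl}
Let $(V,d)$ be a metric on $n$ locations. Location $v$ has an opening cost $f_v\ge0$ and $b_v$ clients. The task is to choose a nonempty $S\subseteq V$ minimizing $\sum_{s\in S}f_s+\sum_{v\in V}b_v\,d(v,S)$.
\end{definition}

Differential privacy (DP) \cite{dwork} limits the influence of one client on the output. In the central model, a trusted curator sees $b$ and computes the solution. Under local differential privacy (LDP) \cite{kasi}, every location randomizes its messages before they reach the server.

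Gupta et al.~\cite{gupta} proved that a DP algorithm which explicitly names the open facilities has approximation ratio $\Omega(\sqrt n)$. They therefore introduced super-set output, where an announced facility is paid for only if some client uses it. With this output, the central model admits ratio $O(\log n/\sqrt\eps)$ \cite{esencayi,cohen}, and the ratio must grow with $n$ \cite{manurangsi}. The local model is much weaker. For constant $\eps$, Cohen-Addad et al.~\cite{cohen} showed that the best non-interactive ratio is $\tilde\Theta(n^{1/4})$.

Pfisterer, Hillebrand and Suppakitpaisarn \cite{phs} pointed out that the set of facilities actually used can itself reveal private information. They returned to explicit output, in a model where every location has a client and each count $b_v$ is protected locally against a change by one. For a variant with linear capacity costs, called FL-Linear, they obtained a logarithmic ratio. Under a density assumption they obtained a constant ratio with an additive error. They conclude by proposing to extend such results to other combinatorial optimization problems.

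The same neighboring relation is used for graphs with private edge weights \cite{sealfon}. That literature mostly studies the additive error of particular problems; see \cite{imola} for recent lower bounds. Deng et al.~\cite{deng} assume weights of at least one and obtain a polylogarithmic ratio for hierarchical clustering. The general tool in \cite{sealfon,deng,phs} is a margin of order $(\log n)/\eps$, which covers all noise values at once and can cost a logarithmic factor. Hlad\'ik and T\v{e}tek \cite{hladik} asked for more, namely \emph{universal optimality}: an algorithm should compete with the best private algorithm for the given public graph. They achieved this for the additive error of spanning trees up to a factor $O(\log n)$. Neel, Roth and Wu \cite{neel} asked whether everything that is privately solvable can be solved privately and efficiently with a non-private optimization oracle.

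\subsection{Our Contribution}

We consider, in the model of \cite{phs}, all problems in which a solution $S$ costs
\[
F(S)+\sum_{v\in V}b_v\,c_v(S),\qquad F(S),\,c_v(S)\ge0 .
\]
The finite set of solutions is arbitrary. Examples are facility location, $k$-median, rent-or-buy network design, shortest paths, minimum-weight perfect matching and minimum cut. Fix such a problem, including its metric or graph, and let $\eps\le1$ and $B\ge1$. Let $\Rc(\eps,B)$ and $\Rl(\eps,B)$ be the best expected ratios of central and local algorithms on inputs with all $b_v\ge B$. These algorithms may be tailored to the problem and may use unlimited time.

\paragraph{One algorithm for all problems.}
Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is a non-interactive $\eps$-LDP algorithm that accesses the problem only through a non-private $\beta$-approximation algorithm. For any fixed $\eta>0$, it makes $\mathrm{poly}(n,\beta)$ calls and has ratio at most
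\[
(1+\eta)\,\beta^2\Bigl(1+\frac{12}{\eps B}\Bigr)\,\Rc(\eps/2,B).
\]
Moreover, $\Rc(\eps/2,B)\le3\Rc(\eps,B)$. For constant $\eps$ and $\beta$, the algorithm is thus universally optimal up to a constant factor, even against a curator. For $\beta=1$ and large $\eps B$, it approaches the exact ratio of the best curator with half the budget. Empty locations are allowed if the cost is compared with the optimum after adding $O(1/\eps)$ clients to every location. The result gives a positive answer to the analogue, in this setting, of the question of \cite{neel}. Their original question allows exponentially large domains and is not affected.

\paragraph{A characterization.}
We define the \emph{fragility} $\Phi$ of a problem as the largest factor by which independent geometric decreases of the counts, followed by a padding of $O(1/\eps)$, can lower the expected optimal value. Its definition mentions no algorithm. We prove
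\[
\Phi/3\ \le\ \Rc(\eps,B)\ \le\ \Rl(\eps,B)\ \le\ \bigl(1+12/(\eps B)\bigr)\,\Phi .
\]
So, for fixed $\eps$, a family of problems has a private constant-factor approximation exactly when its fragility is bounded.

\paragraph{Consequences and limits.}
For Definition~\ref{def:fl} with explicit output, the optimal worst-case ratio is $1+\Theta(\min\{x,\sqrt x\})$, where $x=1/(\eps B)$ (Theorem~\ref{thm:fl}). Occupied locations alone therefore remove the barrier of \cite{gupta}; neither linear facility costs nor density is needed. Ratios independent of $n$ also hold for every problem whose solutions can be merged, and for $k$-median (Theorem~\ref{thm:other}). For small $\eps$, a loss of $1+\Omega(1/(\eps B))$ against the curator is unavoidable when $\eps B\ge1$, and it is unavoidable for oracle-efficient local algorithms when $B=1$ (Theorems~\ref{thm:sep} and~\ref{thm:oracle}). Our main algorithm does not handle capacity constraints. For those problems with a concave optimal value, including FL-Linear, we show how to convert any given central algorithm into a local one (Theorem~\ref{thm:transfer}).

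\paragraph{Technique.}
The server perturbs the reports a second time and records how much the resulting solutions use each location on average. We call this average the \emph{footprint}. It then optimizes again, keeping the usage within the smallest possible multiple of the footprint. The footprint is only weakly correlated with the privacy noise, so this step cannot overfit. The key point is that the mere existence of a good central algorithm forces a good mixture of solutions to fit within a small multiple of the footprint.

We use three known ideas: privacy prevents overfitting \cite{adaptive}, exponential perturbations stabilize linear optimization \cite{kalai}, and multiplicative weights solve resource sharing with an approximate oracle \cite{garg,muller}.

\section{Local Differential Privacy}

Throughout, $0<\eps\le1$, $\N=\{0,1,\dots\}$ and $B\in\N$. Maxima, inequalities and the addition of a scalar act on vectors coordinatewise. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and we set
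\[
\tau=\lceil4/\eps\rceil\le5/\eps .
\]

\begin{definition}[Central DP \cite{dwork}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(b)\in E]\le e^\eps\Pr[\mathcal A(b')\in E]+\delta$ for all events $E$ and all inputs with $\|b-b'\|_1=1$. It is $\eps$-DP if $\delta=0$.
\end{definition}

\begin{definition}[$L_1$-LDP \cite{kasi,phs}]
A query with budget $\eps'$ asks one location $v$ to apply an $\eps'$-DP algorithm to the integer $b_v$. An algorithm is $\eps$-LDP if it accesses $b$ only through such queries, possibly chosen adaptively, and spends a total budget of at most $\eps$ at each location. It is non-interactive if it sends one query, fixed in advance, to each location.
\end{definition}

Our algorithms use the Laplace reports of \cite{phs}, rounded up:
\[
Y_v=\lceil b_v+\Lap(1/\eps)\rceil,\qquad y=\max\{Y,B\},\qquad D=b-Y,\qquad \bar b=\max\{b,B\}.
\]
Any computation on $Y$ is non-interactive and $\eps$-LDP. The errors $D_v$ are independent, with $\Pr[D_v\ge k]=\Pr[D_v\le-k-1]=e^{-\eps k}/2$ for $k\in\N$. Hence
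\begin{equation}\label{eq:reports}
b\le\bar b\le y+D^+,\qquad y\le\bar b+D^-,\qquad \E D_v^+\le\frac1{2\eps},\qquad \E D_v^-\le\frac1\eps .
\end{equation}
A variable $G$ is \emph{geometric with rate $\lambda$} if it takes values in $\N$ and $\Pr[G\ge k]=e^{-\lambda k}$. Its mean is at most $1/\lambda$. Conditioned on $D_v\ge0$, the error $D_v$ is geometric with rate $\eps$. The next lemma bounds the correlation of such a variable with a slowly growing function.

\begin{lemma}\label{lem:tilt}
Let $G$ be geometric with rate $\lambda$, let $0<\kappa\le\lambda$ and $\zeta\ge0$. If $h:\N\to\R_{\ge0}$ satisfies $h(k+1)\le e^{\lambda-\kappa}h(k)+\zeta$ for all $k$, then
\[
\E[G\,h(G)]\le\frac1\kappa\,\E\,h(G)+\Bigl(1+\frac1\kappa\Bigr)\frac\zeta\lambda .
\]
\end{lemma}
\begin{proof}
The growth condition makes all expectations finite. Put $q=e^{-\kappa}$. As $\Pr[G=k+1]=e^{-\lambda}\Pr[G=k]$,
\[
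\E[Gh(G)]=\sum_{k\ge0}(k+1)\Pr[G=k+1]\,h(k+1)\le q\,\E[(G+1)h(G)]+\zeta\,\E G .
\]
Rearrange, using $q/(1-q)\le1/\kappa$ and $1/(1-q)\le1+1/\kappa$. \qed
\end{proof}

\section{Our Setting: Linear Problems with Private Counts}

\subsection{Problem Statement}

\begin{definition}[Linear problem]
A linear problem consists of a set $V$ of $n$ locations and a finite nonempty set of solutions. Each solution $S$ has a fixed cost $F(S)\ge0$ and per-client costs $c(S)\in\R_{\ge0}^V$. For weights $w\in\R^V_{\ge0}$, let
\[
\cost_w(S)=F(S)+\ip{w}{c(S)},\qquad \OPT(w)=\min_S\cost_w(S).
\]
\end{definition}

The function $\OPT$ is nondecreasing and concave, and $\OPT(tw)\le t\,\OPT(w)$ for $t\ge1$. An algorithm has \emph{ratio} $R\ge1$ if its output satisfies $\E\,\cost_b(S)\le R\cdot\OPT(b)$ for all integer vectors $b\ge B$. For $B\ge1$, we let $\Rc(\eps,B)$ and $\Rl(\eps,B)$ be the infima of the ratios of $\eps$-DP and $\eps$-LDP algorithms. Every $\eps$-LDP algorithm is $\eps$-DP, so $\Rc(\eps,B)\le\Rl(\eps,B)$.

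\paragraph{Privacy Assumption}
Only $b$ is private. The chosen solution is published in full, and its entire fixed cost is paid. The promise $b\ge B$ is used only for utility; our algorithms are private on all inputs. The case $B=1$ is the main setting of \cite{phs}.

\subsection{Non-Private Algorithm}

A \emph{$\beta$-oracle} is a map $\Orc$ that, given $w\in\R^V_{\ge0}$, returns a solution $S$, together with $F(S)$ and $c(S)$, such that $\cost_w(S)\le\beta\,\OPT(w)$. We count oracle calls and arithmetic operations on real numbers.

Returning $\Orc(y)$ can be far from optimal even for $\beta=1$. Take $\eps=B=1$, one solution of cost $b_v$ for each $v$, and one solution of constant cost $2$. Always choosing the last one has ratio $2$. If all $b_v=\lfloor(\ln n)/2\rfloor$, however, some $y_v$ equals $1$ with high probability, and $\Orc(y)$ has ratio $\Omega(\log n)$.

\section{Straightforward Algorithm: Running a Central Algorithm on Padded Reports}

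Suppose first that a good $(\eps/2)$-DP algorithm $\mathcal A$ is already available. The server can then output $\mathcal A(y+\tau)$. The privacy of $\mathcal A$ is not needed to protect the reports. We use it to stop $\mathcal A$ from exploiting their errors.

\subsection{Analysis}

This argument also permits capacities. In a \emph{capacitated problem}, the set of solutions may be infinite, and each solution has finitely many constraints $\ip gb\le k$ with $0\ne g\in\R^V_{\ge0}$. A solution \emph{fails} on $b$ if it violates one of them, and $\OPT(b)$ is the least cost of a solution that does not fail. In FL-Linear \cite{phs}, a solution is an assignment of locations to facilities together with capacities $k_s$ at price $f_s$ per unit. Its optimal value $\sum_vb_v\min_s(f_s+d(v,s))$ is linear in $b$, so the following theorem applies.

\begin{theorem}\label{thm:transfer}
Let $B\ge1$, and consider a capacitated problem whose $\OPT$ is finite and concave on $\R_{\ge0}^V$. Suppose that $\mathcal A$ is $(\eps/2)$-DP, has ratio $R$, and fails with probability at most $\alpha$ on every input $b\ge B$. Then $\mathcal A(y+\tau)$ is $\eps$-LDP, has ratio $(1+6/(\eps B))R$, and fails with probability at most $2\alpha$ on every input $b\ge B$.
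\end{theorem}
\begin{proof}
Privacy follows by post-processing. Let $w=y+\tau$ and $S=\mathcal A(w)$. Increasing $D_v$ by one changes only $w_v$, and by at most one. For a nonnegative function $\varphi$ with $\E\varphi(S)<\infty$, the function $h(k)=\E[\varphi(S)\mid D_v=k]$ therefore satisfies $h(k+1)\le e^{\eps/2}h(k)$. Lemma~\ref{lem:tilt}, applied conditionally on $D_v\ge0$, gives
\begin{equation}\label{eq:gen}
\E[D_v^+\varphi(S)]\le(\tau/2)\,\E\,\varphi(S).
\end{equation}
We have $b-w\le D^+-\tau$. Taking $\varphi=c_v$ and using concavity,
\[
\E\,\cost_b(S)\le\E\,\cost_w(S)\le R\,\OPT(\E w)\le R\,\OPT(b+6/\eps)\le\Bigl(1+\frac6{\eps B}\Bigr)R\,\OPT(b).
\]

Let $p$ be the probability that $S$ fails on $b$. When it does, let $g(S)$ be the vector of a violated constraint, scaled to have sum one. Otherwise let $g(S)=0$. If $S$ fails on $b$ but not on $w$, then $\ip{g(S)}{b-w}>0$, and so $\ip{g(S)}{D^+}>\tau$. By (\ref{eq:gen}), $\E\ip{g(S)}{D^+}\le\tau p/2$. Markov's inequality gives $p\le\alpha+p/2$. \qed
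\end{proof}

\section{Our Algorithm: $\eps$-LDP Algorithm with Footprint}

Theorem~\ref{thm:transfer} requires us to know and run a good central algorithm. For linear problems we now remove this requirement. We first isolate the only consequence of central privacy that we need.

\subsection{Fragility}

Let $G=(G_v)_{v\in V}$ have independent geometric coordinates with rate $3\eps/4$. For an integer vector $a$, write $a\dn=\max\{a-G,B\}$.

\begin{definition}[Fragility]
The fragility $\Phi=\Phi(\eps,B)$ of a linear problem is the least number $\Phi\ge1$ such that
\[
\OPT(a)\le\Phi\cdot\E\,\OPT(a\dn+\tau)\qquad\text{for all integer vectors }a\ge B .
\]
\end{definition}
The fragility is finite because $G=0$ has positive probability.

\begin{theorem}\label{thm:lower}
If an $(\eps/2,\delta)$-DP algorithm has ratio $R$ on the inputs $b\ge B+\tau$, then $R\ge(1-2n\delta/\eps)\,\Phi$. In particular, $\Phi\le\Rc(\eps/2,\max\{B,1\})$.
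\end{theorem}
\begin{proof}
Fix an integer vector $a\ge B$ with $T=\OPT(a)>0$. Let $w=a\dn+\tau$, and let $S$ be the output on $w$. Put $\varphi(S)=T/\cost_a(S)\in(0,1]$. Then
\[
T=\E[\varphi(S)\cost_a(S)]\le R\,\E\,\OPT(w)+\sum_v\E[(a_v-w_v)\varphi(S)c_v(S)].
\]
A term with $a_v\le\tau$ is nonpositive. If $a_v\ge\tau+1$, then $0\le\varphi(S)c_v(S)\le T/(\tau+1)$. By privacy, $h(k)=\E[\varphi(S)c_v(S)\mid G_v=k]$ then satisfies
\[
h(k+1)\le e^{\eps/2}h(k)+\delta T/(\tau+1).
\]
Since $a_v-w_v\le G_v-\tau$, Lemma~\ref{lem:tilt} with $\lambda=3\eps/4$ and $\kappa=\eps/4$ bounds the term by $4\delta T/(3\eps)$. Thus $(1-2n\delta/\eps)\,T\le R\,\E\,\OPT(w)$. \qed
\end{proof}

Halving the curator's budget costs only a constant factor.

\begin{lemma}\label{lem:half}
For $B\ge1$, $\Rc(\eps/2,B)\le3\Rc(\eps,B)$.
\end{lemma}
\begin{proof}
Run an $\eps$-DP algorithm on $\tilde b=B+\lfloor(b-B+\xi)/3\rfloor$, where $\xi$ is uniform in $\{0,1,2\}^V$. As $B\le\tilde b\le b\le3\tilde b$, the ratio grows by a factor of at most $3$.

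Fix an event, a location $v$ and the other counts. Let $P$ and $P'$ be the probabilities of the event given $\tilde b_v=B+k$ and $\tilde b_v=B+k+1$. For $b_v=B+3k+j$ with $0\le j\le3$, the event has probability $(1-j/3)P+(j/3)P'$. Consecutive values differ by $|P-P'|/3\le\frac13(e^\eps-1)\min\{P,P'\}$. They are therefore within a factor $1+(e^\eps-1)/3$ of each other, and this is at most $e^{\eps/2}$ for $\eps\le1$. \qed
\end{proof}

\subsection{Description of $\eps$-LDP Algorithm with Footprint}

Let $\sigma=2\tau+1\le11/\eps$. Given the reports, the server can draw $G$ itself and compute
\[
S_G=\Orc(y\dn+\sigma).
\]
The \emph{footprint} of the reports is the pair $(z_0,z)$ with
\[
z_0=\E_G\,\cost_{y\dn+\tau+1}(S_G),\qquad z=\E_G\,c(S_G)\in\R^V_{\ge0}.
\]
The solutions $S_G$ may be very expensive for the true input, since they exploit the decreases $G$. They serve only to set budgets.

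The first stage of Algorithm~\ref{alg:main} estimates the footprint from above. The second stage seeks a distribution over solutions whose expected reported cost and expected per-client costs are at most a small common multiple of these estimates. It repeatedly adds a surcharge to the locations that are overused. The parameter $0<\eta\le1/3$ controls the accuracy. The algorithm does not need to know $\Phi$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwData{$V$, $b$, $\eps$, $B$, $\eta$, a $\beta$-oracle $\Orc$}
\KwResult{a solution}
\Begin{
\textbf{Location Side:}\;
Each $v\in V$ sends $Y_v\longleftarrow\lceil b_v+\Lap(1/\eps)\rceil$\;
\textbf{Server Side, Stage 1:}\;
$y\longleftarrow\max\{Y,B\}$; \ $U\longleftarrow\cost_{y+\sigma}(\Orc(y+\sigma))$\;
\lIf{$U=0$}{\Return $\Orc(y+\sigma)$}
Draw $N=\lceil2(\beta n/\eta)^2\ln(2\beta n/\eta)\rceil$ independent copies of $G$\;
$\hat z_0\longleftarrow\eta U+{}$the average of $\cost_{y\dn+\tau+1}(S_G)$ over the copies\;
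$\hat z_v\longleftarrow\eta U/(n\sigma)+{}$the average of $c_v(S_G)$ over the copies, for $v\in V$\;
\textbf{Server Side, Stage 2:}\;
Define $\ell_0(S)=\cost_y(S)/\hat z_0$ and $\ell_v(S)=c_v(S)/\hat z_v$ for $v\in V$\;
$L\longleftarrow0\in\R^{\{0\}\cup V}$; \ $t\longleftarrow0$\;
\While{$\|L\|_\infty<\ln(n+1)/\eta^2$}{
$t\longleftarrow t+1$; \ $p_j\longleftarrow e^{\eta L_j}$ for $j\in\{0\}\cup V$\;
$u_v\longleftarrow p_v\hat z_0/(p_0\hat z_v)$ for $v\in V$\;
$S_t\longleftarrow\Orc(y+u)$; \ $\gamma_t\longleftarrow1/\|\ell(S_t)\|_\infty$; \ $L\longleftarrow L+\gamma_t\,\ell(S_t)$\;
}
\Return $S_i$, where $i\le t$ is drawn with probability proportional to $\gamma_i$
}
\caption{$\eps$-LDP algorithm with footprint}\label{alg:main}
\end{algorithm}

\subsection{Analysis}

Algorithm~\ref{alg:main} is non-interactive and $\eps$-LDP because the server sees only $Y$. If some solution has $F(S)=0$ and $c(S)=0$, then $U=0$ and the algorithm returns such a solution. We assume from now on that none exists. Then $U>0$ and $\ell(S)\ne0$ for all $S$, so all divisions are defined.

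We need two properties of the footprint. The first is its weak correlation with the errors of the reports.

\begin{lemma}\label{lem:stable}
$\E\bigl[z_0+\ip{D^+}{z}\bigr]\le\beta\,\E\,\OPT(y+\sigma)$.
\end{lemma}
\begin{proof}
Since $y\dn=\max\{Y-G,B\}$, the solution $S_G$ depends only on $Y-G$. Regard $z$ as a function of $Y$, and let $e_v$ be the unit vector at $v$. Given $G_v\ge1$, the vector $G-e_v$ is distributed as $G$. Hence
\[
z_v(Y)\ge\Pr[G_v\ge1]\,z_v(Y-e_v)=e^{-3\eps/4}\,z_v(Y-e_v).
\]
Increasing $D_v$ by one thus multiplies $z_v$ by at most $e^{3\eps/4}$. Condition on $D_v\ge0$ and on the other errors. Lemma~\ref{lem:tilt} with $\lambda=\eps$ and $\kappa=\eps/4$ yields $\E[D_v^+z_v]\le\tau\,\E z_v$. Therefore
\[
\E\bigl[z_0+\ip{D^+}z\bigr]\le\E\Bigl[z_0+\tau\sum_vz_v\Bigr]=\E\,\cost_{y\dn+\sigma}(S_G)\le\beta\,\E\,\OPT(y\dn+\sigma).
\]
Finally, $y\dn\le y$. \qed
\end{proof}

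The second property is that the footprint bounds the optimal value under all surcharges simultaneously.

\begin{lemma}\label{lem:surcharge}
For every outcome of the reports and every $u\in\R^V_{\ge0}$,
\[
\OPT(y+u)\le\Phi\,\bigl(z_0+\ip uz\bigr).
\]
\end{lemma}
\begin{proof}
Let $a=y+\lceil u\rceil$. With the same $G$ on both sides, $a\dn\le y\dn+u+1$. We apply the definition of $\Phi$ to $a$, and use $S_G$ as a candidate solution for the weights $a\dn+\tau$:
\[
\OPT(y+u)\le\OPT(a)\le\Phi\,\E_G\,\cost_{a\dn+\tau}(S_G)\le\Phi\,\E_G\,\cost_{y\dn+\tau+1+u}(S_G).
\]
The last expectation equals $z_0+\ip uz$. \qed
\end{proof}

By linear programming duality, Lemma~\ref{lem:surcharge} says that some distribution over solutions has $\E\,\cost_y(S)\le\Phi z_0$ and $\E\,c(S)\le\Phi z$. We show directly that Stage 2 finds nearly such a distribution, following the potential argument of \cite{garg,muller}. To account for sampling error, let
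\[
\rho=\max\Bigl\{1,\ \max_{j\in\{0\}\cup V}z_j/\hat z_j\Bigr\},\qquad \hat z=(\hat z_v)_{v\in V}.
\]

\begin{lemma}\label{lem:mw}
Stage 2 makes at most $1+(n+1)\ln(n+1)/\eta^2$ oracle calls. Given the reports and Stage 1, the output $S$ satisfies
\[
\E\,\cost_b(S)\le(1+3\eta)\,\beta\,\Phi\,\rho\,\bigl(\hat z_0+\ip{D^+}{\hat z}\bigr).
\]
\end{lemma}
\begin{proof}
Each iteration increases $\sum_jL_j$ by at least one, which bounds the number of calls. Put $K=\beta\Phi\rho$. By the choice of $u$ and Lemma~\ref{lem:surcharge}, in every iteration
\[
\sum_jp_j\ell_j(S_t)=\frac{p_0}{\hat z_0}\cost_{y+u}(S_t)\le K\frac{p_0}{\hat z_0}\bigl(\hat z_0+\ip u{\hat z}\bigr)=K\sum_jp_j .
\]
For $x\in[0,1]$ we have $e^{\eta x}\le1+(e^\eta-1)x$. The iteration therefore multiplies $\sum_je^{\eta L_j}$ by at most $\exp((e^\eta-1)K\gamma_t)$. With $\Gamma=\sum_t\gamma_t$, at termination
\[
\eta\|L\|_\infty\le\ln(n+1)+(e^\eta-1)K\Gamma\le\eta^2\|L\|_\infty+(\eta+\eta^2)K\Gamma .
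\]
Hence $\E\,\ell_j(S)=L_j/\Gamma\le K(1+\eta)/(1-\eta)\le(1+3\eta)K$ for every $j$. By (\ref{eq:reports}), $\cost_b(S)\le\cost_y(S)+\ip{D^+}{c(S)}$, and the claim follows. \qed
\end{proof}

\begin{lemma}\label{lem:sample}
Let $Q=U\,(1+\|D^+\|_1/(n\sigma))$. Then
\[
\E\bigl[\rho\,(\hat z_0+\ip{D^+}{\hat z})\bigm|Y\bigr]\le z_0+\ip{D^+}z+3\eta Q .
\]
\end{lemma}
\begin{proof}
Every sample has $\cost_{y\dn+\sigma}(S_G)\le\beta\,\OPT(y+\sigma)\le\beta U$. The samples for $\hat z_0$ thus lie in $[0,\beta U]$, and those for $\hat z_v$ lie in $[0,\beta U/\sigma]$. Call Stage 1 good if each of the $n+1$ averages differs from its mean by at most the slack added to it. Each slack is at least an $\eta/(\beta n)$ fraction of the range. By Hoeffding's inequality, Stage 1 is not good with probability at most
\[
2(n+1)\exp\Bigl(-\frac{2N\eta^2}{\beta^2n^2}\Bigr)\le4n\Bigl(\frac\eta{2\beta n}\Bigr)^4\le\frac{\eta^2}{2\beta^2n^2}.
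\]
If it is good, then $\rho=1$ and $\hat z_0+\ip{D^+}{\hat z}\le z_0+\ip{D^+}z+2\eta Q$. In every case, $\rho\le\beta n/\eta$ and $\hat z_0+\ip{D^+}{\hat z}\le2\beta nQ$. The remaining outcomes therefore contribute at most $\eta Q$. \qed
\end{proof}

These lemmas combine into our main theorem, which needs no promise on $b$.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$, $B\in\N$ and $0<\eta\le1/3$. For every linear problem with a $\beta$-oracle, Algorithm~\ref{alg:main} is non-interactive and $\eps$-LDP. It uses $O((\beta n/\eta)^2\log(\beta n/\eta))$ oracle calls and $O(n)$ further operations per call. For every $b\in\N^V$, its output satisfies
\[
\E\,\cost_b(S)\le(1+15\eta)\,\beta^2\,\Phi(\eps,B)\cdot\OPT\bigl(\max\{b,B\}+12/\eps\bigr).
\]
\end{theorem}
\begin{proof}
Only the cost remains to be bounded. Let $S^*$ be optimal for $\bar b+12/\eps$, with value $M$, and put $Z=\cost_{\bar b+\sigma+D^-}(S^*)$. By (\ref{eq:reports}), $\OPT(y+\sigma)\le Z$ and $\E Z\le M$. Lemma~\ref{lem:stable} gives $\E[z_0+\ip{D^+}z]\le\beta M$.

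Distinct errors are independent and $D_v^-D_v^+=0$, so $\E[ZD_v^+]\le\E Z\cdot\E D_v^+$. As $U\le\beta Z$, we obtain $\E Q\le\beta M(1+1/(2\eps\sigma))\le2\beta M$. Lemmas~\ref{lem:mw} and~\ref{lem:sample} now give
\[
\E\,\cost_b(S)\le(1+3\eta)\,\beta\,\Phi\,(\beta M+6\eta\beta M).
\]
Finally, $(1+3\eta)(1+6\eta)\le1+15\eta$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
For $B\ge1$, Algorithm~\ref{alg:main} has ratio at most
\[
(1+15\eta)\,\beta^2\Bigl(1+\frac{12}{\eps B}\Bigr)\Rc(\eps/2,B).
\]
Moreover, every linear problem satisfies
\[
\Phi/3\le\Rc(\eps,B)\le\Rl(\eps,B)\le\bigl(1+12/(\eps B)\bigr)\,\Phi .
\]
\end{corollary}
\begin{proof}
For $b\ge B$ we have $\OPT(b+12/\eps)\le(1+12/(\eps B))\OPT(b)$. The first claim follows from Theorems~\ref{thm:lower} and~\ref{thm:main}. In the second, the lower bound follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:half}. For the upper bound, use an exact oracle and let $\eta\to0$. \qed
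\end{proof}

By Theorem~\ref{thm:lower}, the first claim also holds against $(\eps/2,\delta)$-DP curators with $\delta\le\eps/(4n)$, at the price of another factor $2$.

\section{Additional Theoretical Results}

\subsection{The Original Facility Location Problem}

Algorithm~\ref{alg:main} adapts to the given metric and opening costs. For the worst case over all metrics, a direct algorithm gives the exact order of the privacy loss. The lower bound is a two-point argument in the spirit of \cite{esencayi}.

\begin{theorem}\label{thm:fl}
Consider Definition~\ref{def:fl} with explicit output. Let $B\ge1$ and $x=1/(\eps B)$. From any polynomial-time algorithm with expected ratio $\beta$ for nonnegative client weights, we obtain a polynomial-time non-interactive $\eps$-LDP algorithm such that, for all $b\in\N^V$,
\[
\E\,\cost_b(S)\le\beta\,\bigl(1+5\min\{x,\sqrt x\}\bigr)\,\OPT(\bar b).
\]
Conversely, some instance with two locations has $\Rc(\eps,B)\ge1+\min\{x,\sqrt x\}/22$.
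\end{theorem}
For example, one may take $\beta=1.488$ \cite{li}.
\begin{proof}
For weights $w$, compute $S(w)$ by running the given algorithm and then adding facilities as long as one addition lowers $\cost_w$. As in \cite{korupolu}, for every $s\in V$,
\begin{equation}\label{eq:add}
\sum_vw_v\bigl(d(v,S(w))-d(v,s)\bigr)^+\le f_s .
\end{equation}
Let $S^*$ be optimal for $\bar b$, and write $\OPT=\OPT(\bar b)$. Summing over $s\in S^*$ gives
\begin{equation}\label{eq:merge}
\sum_vw_v\bigl(d(v,S(w))-d(v,S^*)\bigr)^+\le F(S^*).
\end{equation}

\emph{Case $x\le1$.} We output $S=S(y)$. Partition $V$ into clusters $C_s$, $s\in S^*$, by nearest facility. Since $y\ge B$, (\ref{eq:add}) implies $\sum_{u\in C_s}d(u,S)\le f_s/B+\sum_{u\in C_s}d(u,s)$. For $v\in C_s$, average $d(v,S)\le d(v,s)+d(s,u)+d(u,S)$ over $u\in C_s$ to get
\[
d(v,S)\le r_v:=d(v,s)+\frac1{|C_s|}\Bigl(\frac{f_s}B+2\sum_{u\in C_s}d(u,s)\Bigr).
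\]
The numbers $r_v$ are deterministic, and $\sum_vr_v\le3\,\OPT/B$. By (\ref{eq:reports}),
\[
\E\,\cost_b(S)\le\E\,\cost_y(S)+\sum_vr_v\,\E D_v^+\le\bigl(\beta(1+x)+3x/2\bigr)\OPT .
\]

\emph{Case $x>1$.} Let $S_0=S(w^0)$, where $w^0_v=1/(\eps\sqrt x)=B\sqrt x$ for all $v$, and let $S_1=S(y/\sqrt x)$. We output $S=S_0\cup S_1$. As $w^0\le\sqrt x\,\bar b$ and $\E y/\sqrt x\le2\sqrt x\,\bar b$, the expected opening cost is at most $3\beta\sqrt x\,\OPT$. By (\ref{eq:reports}), the connection cost is at most
\[
\sum_v\bar b_vd(v,S^*)+\sum_vy_v\bigl(d(v,S_1)-d(v,S^*)\bigr)^++\sum_vD_v^+\bigl(d(v,S_0)-d(v,S^*)\bigr)^+ .
\]
By (\ref{eq:merge}), the second sum is at most $\sqrt xF(S^*)$. The set $S_0$ is independent of $D$, so (\ref{eq:merge}) bounds the expectation of the third sum by $\sqrt xF(S^*)/2$. The total expected cost is at most $4.5\beta\sqrt x\,\OPT$.

\emph{Lower bound.} Let $t=\lceil1/\eps\rceil$, $d(u,v)=1$, $f_u=0$ and $f_v=\sqrt{B(B+t)}$. Fix $b_u=B$. Opening $v$ when $b_v=B$, and not opening it when $b_v=B+t$, each cost at least $\sqrt{1+x}$ times the optimum. The probabilities of opening $v$ on these inputs are within a factor $e^{\eps t}\le e^2$. One of the two mistakes thus has probability at least $1/9$. The claim follows from $\sqrt{1+x}-1\ge(\sqrt2-1)\min\{x,\sqrt x\}$. \qed
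\end{proof}

The theorem also covers the Bernoulli presence model of \cite{phs}, in which the occupied locations are not public.

\begin{corollary}
If the counts are independent and $\Pr[b_v\ge1]\ge p>0$ for all $v$, the algorithm of Theorem~\ref{thm:fl} with $B=1$ has expected cost $O(\beta/(p\sqrt\eps))\cdot\E\,\OPT(b)$.
\end{corollary}
\begin{proof}
Taking unions of solutions shows that $\OPT$ is subadditive. Hence $\OPT(\bar b)\le\OPT(b)+\OPT(\mathbf 1)$. Color the locations independently and uniformly with $\lceil1/p\rceil$ colors. The indicator vector of each color class is stochastically dominated by $b$, so $\OPT(\mathbf 1)\le\lceil1/p\rceil\,\E\,\OPT(b)$. \qed
\end{proof}

\subsection{Fragility of Other Problems}

Call a linear problem \emph{mergeable} if for any solutions $S,S'$ there is a solution $S\vee S'$ with $F(S\vee S')\le F(S)+F(S')$ and $c(S\vee S')\le\min\{c(S),c(S')\}$. Non-metric facility location and rent-or-buy network design are mergeable. So are set cover and rooted Steiner tree with a penalty for each unserved client.

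\begin{theorem}\label{thm:other}
Let $B\ge1$.
\begin{enumerate}
\item Every mergeable problem has $\Phi\le2$ and $\Rl(\eps,B)=O(1+1/\sqrt{\eps B})$.
\item Metric $k$-median has $\Phi\le4+4\ln(4k)$. For $k\ge2$ and $B=1$, its optimal worst-case ratio is $\Theta((\log k)/\eps)$ in both the local and the central model.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an integer vector $a\ge B$. Let $w=a\dn+\tau$, and let $S$ be optimal for $w$. We use $a\le a\dn+G$ and $\E G_v\le\tau$.

(1) Let $S'$ be a copy of $S$ that is independent of $G$. Then
\[
\OPT(a)\le\cost_a(S\vee S')\le\cost_w(S)+F(S')+\ip G{c(S')} .
\]
The right side has expectation at most $2\,\E\,\OPT(w)$, so $\Phi\le2$. Corollary~\ref{cor:main} bounds $\Rl$ when $\eps B\ge1$. When $\eps B<1$, use the case $x>1$ of Theorem~\ref{thm:fl}, with exact optima for $S(\cdot)$, with $c_v(\cdot)$ for $d(v,\cdot)$ and with $\vee$ for $\cup$. Inequality (\ref{eq:merge}) holds because merging an optimal solution with $S^*$ cannot improve it.

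(2) Here the solutions are the $k$-subsets of $V$, with $F=0$ and $c_v(S)=d(v,S)$. Let $S^\circ$ be optimal for the constant weights $\tau$, with clusters $C_s$. Its cost for these weights is at most $\OPT(w)$. Let $\mathcal E$ be the event that the average of $G$ over each nonempty cluster is at most $\tau\ln(4k)$. We have $\E e^{3\eps G_v/8}\le2$, and by convexity the same holds for each average. Markov's inequality and a union bound give $\Pr[\mathcal E]\ge1/2$. On $\mathcal E$, two applications of the triangle inequality give
\begin{align*}
\sum_vG_vd(v,S)&\le\sum_vG_vd(v,S^\circ)+\tau\ln(4k)\sum_{s\in S^\circ}|C_s|\,d(s,S)\\
&\le\sum_vG_vd(v,S^\circ)+2\ln(4k)\,\OPT(w).
\end{align*}
Also $\OPT(a)\le\OPT(w)+\sum_vG_vd(v,S)$. Taking expectations on $\mathcal E$ yields $\OPT(a)/2\le(2+2\ln(4k))\,\E\,\OPT(w)$. Corollary~\ref{cor:main} gives the upper bound on the ratio.

For the lower bound, take $k+1$ points at pairwise distance one, and let $t=\lfloor\ln((k+1)/2)/\eps\rfloor$. When all counts equal $1+t$, some point $v$ is omitted with probability at most $1/(k+1)$. After lowering $b_v$ to $1$, an $\eps$-DP algorithm omits $v$ with probability at most $1/2$. Its ratio is then at least $1+t/2$. \qed
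\end{proof}

\subsection{The Loss against the Curator Is Necessary}

\begin{theorem}\label{thm:sep}
For $B\ge1$ and every positive integer $m\le1/(16\eps^2)$, some linear problem has
\[
\Rc(\eps/2,B)\le1+\frac2{\eps Bm}\qquad\text{and}\qquad\Rl(\eps,B)\ge1+\frac1{32\,\eps B\sqrt m}.
\]
\end{theorem}
\begin{proof}
Take two disjoint groups of $m$ locations and two solutions, each costing the total count of one group. A curator adds $\Lap(2/\eps)$ to the difference of the totals and decides by the sign. The expected excess cost is at most $2/\eps$, and $\OPT\ge Bm$.

For the local bound, let $t=\lfloor1/(4\eps\sqrt m)\rfloor\ge1$. Consider the two inputs with counts $B$ on one group and $B+t$ on the other. On these inputs, the answer distributions of a query with budget $\eps'$ are within a factor $e^{t\eps'}$ of each other. By \cite{boosting}, their Kullback--Leibler divergence is then at most $t\eps'(e^{t\eps'}-1)\le2t^2\eps'^2$. By the chain rule, the divergence of the transcripts is at most $2m\cdot2t^2\eps^2\le1/4$. Pinsker's inequality shows that on one of the inputs the wrong solution has probability at least $1/4$. The ratio is at least $1+t/(4B)$. \qed
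\end{proof}

For $\eps\le2^{-9}$ and $\eps B\ge1$, the choice $m=2^{14}$ gives a gap of $1+\Omega(1/(\eps B))$, matching Corollary~\ref{cor:main}. For $B=1$ and small $\eps$, the choice $m=\lceil1/\eps\rceil$ gives a gap of $\Omega(1/\sqrt\eps)$.

The full factor $1/\eps$ is necessary for \emph{oracle algorithms}, which, like Algorithm~\ref{alg:main}, see the problem only through the oracle and output one of its answers. We write $w(A)=\sum_{v\in A}w_v$.

\begin{theorem}\label{thm:oracle}
Fix $\eps\le1/4$ and $B=1$, let $n$ be sufficiently large, and put $k=\lfloor\sqrt n\rfloor$. For every $\eps$-LDP oracle algorithm making at most $e^{k/60}$ calls, there is a linear problem on $n$ locations with a $4$-oracle such that $\Rc(\eps/2,1)\le2$, while the algorithm has ratio at least $1/(48\eps)$.
\end{theorem}
\begin{proof}
For $H\subseteq V$, define a problem with a solution $S_T$ of cost $w(V\setminus T)$ for every $k$-set $T$, and one hidden solution of cost $w(H)$. On a query $w$, the oracle takes the set $T$ of the $k$ largest weights, breaking ties in a fixed order. It returns $S_T$ unless $w(H)<w(V\setminus T)/4$, in which case it returns the hidden solution. This is a $4$-oracle.

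Suppose that $n/3\le|H|\le3n/5$. Add independent $X_v\sim\Lap(2/\eps)$ to the counts and choose the solution of least noisy cost. The excess cost is at most $2(|X(V)|+|X(H)|+k\max_v|X_v|)$, which has expectation $o(n)$. Since $\OPT\ge n/3$, we have $\Rc(\eps/2,1)\le2$.

Now choose $H$ uniformly among all subsets of $V$. Let $t=\lfloor1/(4\eps)\rfloor$, and set $b_v=1$ on $H$ and $b_v=1+t$ elsewhere. Run the algorithm with a substitute oracle that always returns $S_T$, and condition on the server's coins and the whole transcript. As in \cite{beimel}, the likelihood of the transcript is a product of one factor per location. Changing $b_v$ by $t$ changes its factor by at most $e^{1/4}$. The events $v\in H$ thus remain independent, each with probability at least $1/(1+e^{1/4})>0.43$. All oracle queries are now fixed.

Consider a query $w$, and let $\omega$ be its $k$th largest weight. If $\omega=0$, the two oracles agree. Otherwise let $w'=\min\{w,\omega\}$, so that $w'(V)\ge k\omega$ and $w'(V)\ge w(V\setminus T)$. The oracles disagree only if $w'(H)<w'(V)/4$. By the Chernoff bound, this has probability at most $e^{-k/30}$.

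With probability $1-o(1)$, the oracles therefore agree on all queries and $n/3\le|H|\le3n/5$. For some $H$ of such a size, the algorithm with the true oracle outputs some $S_T$ with probability at least $1/2$. That solution costs at least $t(2n/5-k)\ge tn/3$, whereas $\OPT(b)\le n$. The ratio is at least $t/6\ge1/(48\eps)$. \qed
\end{proof}

\section{Conclusion and Future Works}

Consider a linear problem with occupied locations and a constant privacy budget. A trusted curator, interaction and unlimited computation together improve its approximation ratio by only a constant factor over one round of Laplace reports and polynomially many calls to a constant-factor oracle. Up to a constant factor, the achievable ratio is the fragility of the problem. It is bounded for the original facility location problem, which therefore needs no super-set output in this model.

Two quantitative questions remain. Without a bound on computation, we have only placed the largest gap between $\Rl(\eps,1)$ and $\Rc(\eps,1)$ between $\Omega(1/\sqrt\eps)$ and $O(1/\eps)$. We also do not know whether the factor $\beta^2$ in Theorem~\ref{thm:main} can be reduced to $\beta$.

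\end{document}
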